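# Sharp worst-case singular value decay for parameter-dependent Lyapunov matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tensor of sampled solutions of a Lyapunov equation with a rank-one right-hand side and with data depending analytically on $p$ parameters. The coefficient matrix need not be symmetric. We assume that its numerical range lies in a given compact convex set for real parameters, and that its Hermitian part is uniformly positive definite on a product of Bernstein ellipses. In the worst case over all matrix sizes and samples, the normalized mode-1 singular values are shown to behave like $\exp(-(\gamma+o(1))k^{1/(p+1)})$. We identify $\gamma$ in terms of a Monge–Ampère capacity and enclose it between explicit bounds with best possible constants. For one parameter and symmetric coefficients, it follows that the constant $\pi$ in the exponent of a bound by Kressner, Plešinger, and Tobler can be replaced by $2\pi/\sqrt3$, and by no larger absolute constant.

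## 1. Introduction.

Our subject is the family of Lyapunov equations

$$A(\alpha)X(\alpha)+X(\alpha)A(\alpha)^T=B(\alpha)B(\alpha)^T,\qquad \alpha\in[-1,1]^p, \tag{1.1}$$

in which $A(\alpha)\in\mathbb R^{n\times n}$ and $B(\alpha)\in\mathbb R^{n\times1}$ are analytic in $\alpha$. The solutions at samples $\alpha_1,\dots,\alpha_m$ form a tensor. The cost of storing it in a Tucker format, and of computing it by the low-rank CG method of [11], depends on the singular values of the matricization

$$X^{(1)}=[X(\alpha_1),\dots,X(\alpha_m)].$$

These measure how well a single subspace captures the columns of all solutions.

The closest earlier result is due to Kressner, Plešinger, and Tobler [11, Theorem 3.2]. Let $p=1$, and write $\mathcal E_\rho$ for the open Bernstein ellipse with parameter $\rho$. Suppose that $A$ and $B$ extend analytically to $\mathcal E_{\rho_0}$, that $A$ is symmetric on $[-1,1]$, and that $A+A^*$ is positive definite on $\mathcal E_{\rho_0}$. For $1<\rho<\rho_0$, set

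$$\mu_{\min}=\tfrac12\inf_{\mathcal E_\rho}\lambda_{\min}(A+A^*),\qquad \kappa=\frac{\max_{[-1,1]}\lambda_{\max}(A)}{\mu_{\min}},\qquad C_B=\sup_{\mathcal E_\rho}\|B\|_2^2 .$$

With the prefactor read off from its proof, their theorem states that

$$\sigma_{k+1}(X^{(1)})\le C(\rho,\kappa)\frac{\sqrt m\,C_B}{\mu_{\min}}\exp\left(-\pi\sqrt{\frac{\log\rho}{\log(8\kappa)}}\,\sqrt k\right). \tag{1.2}$$

That paper contains no lower bound and no decay estimate for $p>1$. It raises the nonsymmetric case as an open question [11, Section 5].

For a single equation, more precise estimates have since been obtained from Zolotarev numbers [3, 17]. When the numerical range of $A$ lies in a convex set $E$, they give exponential decay at the rate $\beta$, the logarithmic modulus of the ring between $E$ and $-E$. Balancing this rate against polynomial approximation in $\alpha$, as in [11], leads to the exponent $\sqrt{\beta k\log\rho}$. Related work treats parametrized linear systems [12], widths of parametrized control systems [19], and analytic kernels [20]. We know of no earlier determination of the decay rate of $X^{(1)}$.

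In this paper we determine the worst-case rate, for symmetric and nonsymmetric coefficients and any number of parameters. The argument is organized as follows.

Section 2 deals with a fixed parameter value. It reduces estimates for $X$ to estimates for scalar entries of the resolvent of $A$.

Section 3 treats $p=1$. We assume that the numerical range of $A$ lies in $E$ on $[-1,1]$ and in a half-plane $\operatorname{Re}s\ge\mu>0$ on $\mathcal E_\rho$, and that $\|B\|_2\le1$ on $\mathcal E_\rho$. The main result, Theorem 3.4, states that the supremum $S_k$ of $m^{-1/2}\sigma_{k+1}(X^{(1)})$ over all such problems satisfies

$$\lim_{k\to\infty}\frac{-\log S_k}{\sqrt k}=\gamma=2\pi\sqrt{\frac{2}{\operatorname{Cap}(K,\Omega)}} .$$

Here $K=[-1,1]\times E$, and $\Omega$ is a domain in two complex variables determined by $E,\mu,\rho$. We also prove that

$$\tfrac43\,\beta\log\rho\le\gamma^2\le2\beta\log\rho,$$

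and that neither $4/3$ nor $2$ can be improved. In particular, the square root in (1.2) is unavoidable, and the best absolute constant in place of $\pi$ is $2\pi/\sqrt3$. The lower bounds on $S_k$ use examples in which $n$ and $m$ grow with $k$, and $B$ depends on $\alpha$.

Section 4 covers $p$ parameters, where the power of $k$ becomes $1/(p+1)$.

The capacity enters through the theorem of Zakharyuta and Nivoche on widths of holomorphic functions [15], in the form proved by Bandtlow and Nivoche [2]. That theorem has been applied to composition operators in [14]. Our main task is to show that Lyapunov solutions are as hard to approximate as arbitrary holomorphic functions on $\Omega$.

## 2. No parameter.

Throughout, $E$ is a compact convex subset of the open right half-plane that is symmetric about the real axis and has more than one point. Let $W(A)=\{x^*Ax:x\in\mathbb C^n,\ \|x\|_2=1\}$ denote the numerical range. If $E$ is a real interval, a real matrix with $W(A)\subset E$ is symmetric positive definite. We will often use the standard estimate

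$$\|(sI+A)^{-1}\|_2\le1/\operatorname{dist}(-s,W(A)). \tag{2.1}$$

The supremum norm on a set $Z$ is written $\|\cdot\|_Z$, and $\widehat{\mathbb C}$ is the Riemann sphere.

### 2.1. Conformal coordinates.

There are a unique $\beta=\beta(E)>0$ and a conformal map

$$\psi:\{1<|w|<e^\beta\}\to\widehat{\mathbb C}\setminus(E\cup-E)$$

under which the unit circle corresponds to $E$. Let $h=\log|\psi^{-1}|$, extended by $0$ on $E$ and by $\beta$ on $-E$. Symmetry gives $h(\bar s)=h(s)$ and $h(-s)=\beta-h(s)$. Hence $\{h=\beta/2\}$ is the imaginary axis together with $\infty$.

For $E=[\lambda_1,\lambda_2]$ these objects are classical. Let $\mathbf K$ and $\operatorname{dn}$ be the complete elliptic integral and the Jacobi function with modulus $(1-\lambda_1^2/\lambda_2^2)^{1/2}$. The function

$$\varphi(\zeta)=\lambda_2\operatorname{dn}(\mathbf K\zeta/\pi)$$

is even and $2\pi$-periodic, and it maps $\mathbb R$ onto $E$. After a rotation of $w$, it equals $\psi(e^{-\mathrm i\zeta})$ for $0<\operatorname{Im}\zeta<\beta$. Thus $h(\varphi(\zeta))=|\operatorname{Im}\zeta|$ in the strip $|\operatorname{Im}\zeta|<\beta$, where $\varphi$ identifies exactly the points $\pm\zeta+2\pi\mathbb Z$. There are therefore holomorphic functions $R_j$, $j\ge0$, on $\{h<\beta\}$ with

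$$R_j(\varphi(\zeta))=\cos j\zeta,\qquad |R_j|\le e^{jh}. \tag{2.2}$$

Moreover, $\pi^2/\beta([1,\kappa])$ is the Grötzsch modulus at $1/\kappa$; see [3] and [13, Section II.2]. This gives

$$\beta([1,\kappa])>\frac{\pi^2}{\log(4\kappa)},\qquad \lim_{\kappa\to\infty}\beta([1,\kappa])\log\kappa=\pi^2. \tag{2.3}$$

### 2.2. Reduction to scalar functions.

**LEMMA 2.1.** *Let $A\in\mathbb R^{n\times n}$ satisfy $W(A)\subset E$, let $B\in\mathbb R^n$, and let $AX+XA^T=BB^T$. For $y\in\mathbb C^n$, put $g_y(s)=y^T(sI+A)^{-1}B$. Then*

$$\|Xy\|_2\le(1+\sqrt2)\|B\|_2\|g_y\|_E .$$

*Proof.* The matrix $Y(s)=(sI-A)^{-1}BB^T(sI+A^T)^{-1}$ satisfies

$$AY+YA^T=(sI-A)^{-1}BB^T-BB^T(sI+A^T)^{-1}.$$

Integration around $E$ within the right half-plane shows that $X=\frac1{2\pi\mathrm i}\oint Y(s)\,ds$. Consequently $Xy=g_y(A)B$. The claim follows from the inequality $\|g(A)\|_2\le(1+\sqrt2)\|g\|_{W(A)}$ of Crouzeix and Palencia [5], valid for $g$ holomorphic near $W(A)$. □

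The next lemma, a consequence of the classical area principle, controls $\|g\|_E$ by the Laurent coefficients of nonnegative index.

**LEMMA 2.2.** *Let $0<\varepsilon<1/2$. There is $C=C(\beta,\varepsilon)$ such that every holomorphic function $g$ on $\widehat{\mathbb C}\setminus(-E)$, with $g(\psi(w))=\sum_{j\in\mathbb Z}c_jw^j$, satisfies*

$$\|g\|_E\le C\sup_{j\ge0}|c_j|e^{\varepsilon\beta j}.$$

*Proof.* Call the supremum $M$ and set $r=e^{\varepsilon\beta/3}$, so that $|c_j|\le Mr^{-3j}$ for $j\ge0$. By Stokes' formula,

$$0\le\iint_{h<\log r}|g'|^2=\frac1{2\mathrm i}\oint_{h=\log r}\bar g\,dg=\pi\sum_{j\in\mathbb Z}j|c_j|^2r^{2j}.$$

For $j\ge1$ this implies $|c_{-j}|^2r^{-2j}\le M^2\sum_{l\ge1}lr^{-4l}$, that is, $|c_{-j}|\le CMr^j$. On the circle $|w|=r^2$, every term of the Laurent series thus satisfies $|c_jw^j|\le CMr^{-|j|}$. Summation and the maximum principle finish the proof. □

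## 3. One parameter.

Fix $\rho>1$ and $0<\mu\le\min_{s\in E}\operatorname{Re}s$, and write

$$\mathcal I=[-1,1],\qquad D=\mathcal E_\rho,\qquad D_\eta=\mathcal E_{\rho^{1-\eta}},\qquad \tau=\log\rho,\qquad K=\mathcal I\times E .$$

A pair of holomorphic functions $A:D\to\mathbb C^{n\times n}$, $B:D\to\mathbb C^n$ is called *admissible* if both are real on $\mathcal I$ and

$$W(A(\alpha))\subset E\quad(\alpha\in\mathcal I),\qquad W(A(z))\subset\{\operatorname{Re}s\ge\mu\},\quad \|B(z)\|_2\le1\quad(z\in D). \tag{3.1}$$

The quantity of interest is

$$S_k=\sup\ m^{-1/2}\sigma_{k+1}(X^{(1)}), \tag{3.2}$$

where the supremum runs over all $n$, all admissible pairs, and all finite sets of samples in $\mathcal I$. We set $\sigma_{k+1}=0$ if $n\le k$. Constants $C$ may depend on $E,\mu,\rho$ and on auxiliary quantities that have been fixed, but never on $k,n,m$, the samples, or the pair.

For an admissible pair and $y\in\mathbb C^n$, let

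$$g_y(z,s)=y^T(sI+A(z))^{-1}B(z).$$

Lemma 2.1, applied at each sample, gives

$$m^{-1/2}\|(X^{(1)})^Ty\|_2\le(1+\sqrt2)\|g_y\|_K. \tag{3.3}$$

In particular, $S_k\le S_0<\infty$.

### 3.1. An explicit bound.

We begin with an elementary estimate. As in [11], an expansion in $\alpha$ is combined with an expansion for fixed $\alpha$. The gain comes from using lower polynomial degrees for the smaller terms, in the spirit of the graded truncation of Townsend and Wilber [18].

Recall that a holomorphic function bounded by $M$ on $D$ has Chebyshev coefficients of modulus at most $2Me^{-\tau\nu}$, and that the Chebyshev polynomials satisfy $\|T_\nu\|_D\le e^{\tau\nu}$.

**THEOREM 3.1.** *For every $0<\gamma_0<\sqrt{4\beta\tau/3}$ there is a constant $C$ such that $S_k\le Ce^{-\gamma_0\sqrt k}$ for all $k$.*

*Proof.* Take an admissible pair and $\|y\|_2=1$. For $j\ge0$, define

$$c_j(z)=\frac1{2\pi\mathrm i}\oint_{|w|=e^{\beta/2}}g_y(z,\psi(w))\,w^{-j-1}\,dw=\sum_{\nu\ge0}c_{j\nu}T_\nu(z).$$

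On this circle $\psi(w)$ is imaginary or infinite, so $|g_y|\le1/\mu$ by (2.1). Hence $c_j$ is holomorphic on $D$ and bounded by $e^{-\beta j/2}/\mu$, which yields

$$|c_{j\nu}|\le Ce^{-\beta j/2-\tau\nu}. \tag{3.4}$$

Fix $0<\varepsilon<1/2$. For $\alpha\in\mathcal I$, the function $g_y(\alpha,\cdot)$ is holomorphic outside $-E$. Moving the contour to $|w|=e^{(1-\varepsilon)\beta}$ and using (2.1) again, we obtain

$$|c_j(\alpha)|\le Ce^{-(1-\varepsilon)\beta j},\qquad \alpha\in\mathcal I. \tag{3.5}$$

For $L>0$, consider the index set

$$\Lambda_L=\{(j,\nu):\ j,\nu\ge0,\ \ \beta j\le L,\ \ \beta j/2+\tau\nu\le L\}.$$

Each $c_{j\nu}$ is linear in $y$. The conditions $c_{j\nu}=0$ for $(j,\nu)\in\Lambda_L$ thus define a subspace of codimension at most $\#\Lambda_L$. Let $y$ lie in this subspace.

If $\beta j\le L$, summing (3.4) over the remaining $\nu$ gives

$$|c_j(\alpha)|\le Ce^{-(1-\varepsilon)L}\sum_\nu e^{-\varepsilon\tau\nu}.$$

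If $\beta j>L$, we use (3.5). In both cases $|c_j(\alpha)|e^{\varepsilon\beta j}\le Ce^{-(1-2\varepsilon)L}$, with $C$ independent of $j$ and $L$. Lemma 2.2, (3.3), and the min-max principle now imply

$$S_k\le Ce^{-(1-2\varepsilon)L}\qquad\text{whenever }k\ge\#\Lambda_L .$$

As $L\to\infty$,

$$\#\Lambda_L\sim\int_0^{L/\beta}\frac{L-\beta x/2}{\tau}\,dx=\frac{3L^2}{4\beta\tau}. \tag{3.6}$$

Choose $\varepsilon$ with $\gamma_0/(1-2\varepsilon)<\sqrt{4\beta\tau/3}$ and set $L=\gamma_0\sqrt k/(1-2\varepsilon)$. Then $\#\Lambda_L\le k$ for large $k$. The remaining values of $k$ are absorbed into $C$. □

### 3.2. Capacities and widths.

The exact rate depends on the domain in which all functions $g_y$ are holomorphic. To describe it, let

$$\mathcal S=\{a\text{ holomorphic on }D:\ a(\mathcal I)\subset E,\ \operatorname{Re}a\ge\mu\}.$$

This set is convex and contains the constants in $E$. It is invariant under $a\mapsto a^\#$, where $a^\#(z)=\overline{a(\bar z)}$. Since its members take values in a half-plane and $a(0)\in E$, it is compact for locally uniform convergence. Define

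$$\Omega=\{(z,s)\in D\times\widehat{\mathbb C}:\ s\ne-a(z)\text{ for all }a\in\mathcal S\}. \tag{3.7}$$

Compactness of $\mathcal S$ makes $\Omega$ open, and $K\subset\Omega\subset D\times\{h<\beta\}$.

Fix a constant $a_0\in E$. In the coordinate $\omega=1/(s+a_0)$, the set $\Omega$ is the subset of $D\times\mathbb C$ given by $1+\omega(a(z)-a_0)\ne0$ for all $a\in\mathcal S$. It is pseudoconvex, being an open intersection of complements of hypersurfaces. It is connected, because convexity of $\mathcal S$ makes its fibers star-shaped about $\omega=0$. We may thus regard $\Omega$ as a pseudoconvex domain in $\mathbb C^d$, with $d=2$ in this section. The set $K$, a product of nondegenerate continua, is not pluripolar.

By a *test domain* we mean a smoothly bounded strictly pseudoconvex domain $U$ with $K\subset U\Subset\Omega$. Every compact subset of $\Omega$ lies in a test domain. With $dd^c=2\mathrm i\partial\bar\partial$, the relative Monge–Ampère capacity is

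$$\operatorname{Cap}(K,U)=\sup\Big\{\int_K(dd^cu)^d:\ u\text{ plurisubharmonic on }U,\ -1\le u\le0\Big\}.$$

We put $\operatorname{Cap}(K,\Omega)=\inf_U\operatorname{Cap}(K,U)$. This is the usual extension to pseudoconvex domains, and it agrees with the displayed definition on hyperconvex ones [6, Section 1]. For any pseudoconvex domain $Z\supset K$, let

$$\gamma(Z)=2\pi\left(\frac{d!}{\operatorname{Cap}(K,Z)}\right)^{1/d},\qquad\text{and set}\quad\gamma=\gamma(\Omega)=\sup_U\gamma(U). \tag{3.8}$$

The number $\gamma(Z)$ increases with $Z$.

In one variable, $\operatorname{Cap}(\mathcal I,\mathcal E_\rho)=2\pi/\tau$ and $\operatorname{Cap}(E,\{h<b\})=2\pi/b$ for $0<b\le\beta$. Capacities multiply under Cartesian products [4]. Therefore

$$\gamma\big(D_\varepsilon\times\{h<(1-\varepsilon)\beta\}\big)^2=2(1-\varepsilon)^2\beta\tau,\qquad0\le\varepsilon<1. \tag{3.9}$$

Taking $\varepsilon=0$ shows that $\gamma^2\le2\beta\tau$.

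Let $d_k(U)$ be the Kolmogorov $k$-width, in $C(K)$, of the unit ball of $H^\infty(U)$. We rely on four known results.

**(F1)** For a strictly hyperconvex domain $U\subset\mathbb C^d$ containing the non-pluripolar compact set $K$, one has $-k^{-1/d}\log d_k(U)\to\gamma(U)$ [2, Theorem 1.1]. This applies to every test domain.

**(F2)** If $\|f\|_K\ge\delta\|f\|_U$ on a $(k+1)$-dimensional subspace of $H^\infty(U)$, then $d_k(U)\ge\delta$. This is the theorem on the widths of a ball [16, Chapter II].

**(F3)** Every holomorphic function on a closed complex submanifold of a pseudoconvex open set extends holomorphically to that set (Cartan; see [8, Section 7.4]).

**(F4)** Let $Q\subset\mathbb C^N$ be compact and convex with $0$ in its interior, and let $Q^*=\{\xi:1+\xi^Tt\ne0\text{ for all }t\in Q\}$. The Fantappiè transform sends a functional $u$ to the function $\xi\mapsto u\big(t\mapsto(1+\xi^Tt)^{-1}\big)$. It is a topological isomorphism from the strong dual of the space of holomorphic germs on $Q$ onto the space $\mathcal O(Q^*)$ of holomorphic functions on $Q^*$ (Martineau and Aizenberg; see [1, Chapter 3]).

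### 3.3. Approximability by simple fractions.

For diagonal $A$, the entries of $X$ are simple fractions in the diagonal entries of $A$. We will show that such fractions approximate every holomorphic function on $\Omega$, with coefficients of arbitrarily small exponential growth. Webb [20] uses one-variable duality for the related purpose of factoring an analytic kernel through the Cauchy kernel. Here the poles must move holomorphically with $z$ and remain in $\mathcal S$, which is why (F3) and (F4) are needed.

For $t\in\mathbb C^N$, write $t_0=1-t_1-\dots-t_N$, and let

$$Q_\eta=\Big\{t\in\mathbb C^N:\ \sum_{i=0}^N|t_i|\le\cosh\eta\Big\}.$$

Thus $Q_0$ is the real standard simplex. For $\eta>0$, the set $Q_\eta$ is a compact convex neighborhood of $Q_0$. The following inequality is part of Baran's formula for the extremal function of a simplex; see [9, Section 5.4]. We include its short proof.

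**LEMMA 3.2.** *Every polynomial $P$ of degree at most $r$ satisfies $\|P\|_{Q_\eta}\le e^{\eta r}\|P\|_{Q_0}$.*

*Proof.* It suffices to consider $t$ with $\sum_{i=0}^N|t_i|=\cosh\eta>1$. Write $t_i=(x_i+\mathrm iy_i)^2$ with $x,y\in\mathbb R^{N+1}$. Then $x^Ty=0$, $\|x\|_2=\cosh(\eta/2)$, and $\|y\|_2=\sinh(\eta/2)$. The curve

$$t_i(\theta)=\Big(\frac{x_i}{\|x\|_2}\cos\frac\theta2+\frac{y_i}{\|y\|_2}\sin\frac\theta2\Big)^2$$

lies in $Q_0$ for real $\theta$ and satisfies $t(\mathrm i\eta)=t$. Since $P(t(\theta))$ is a trigonometric polynomial of degree at most $r$, its modulus at $\mathrm i\eta$ is at most $e^{\eta r}$ times its maximum modulus on $\mathbb R$. □

**LEMMA 3.3.** *There are $q\in(0,1)$ and $\eta_0>0$ such that, for each $0<\eta<\eta_0$, there exist a test domain $U$ and a constant $C$ with the following property. For every $f$ in the unit ball of $H^\infty(U)$ and every integer $r\ge1$, there are $a^{(1)},\dots,a^{(J)}\in\mathcal S$ and polynomials $b^{(1)},\dots,b^{(J)}$ satisfying*

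$$J\le Ce^{\eta r},\qquad\|b^{(j)}\|_D\le Ce^{5\eta r},$$

*with $J$ independent of $f$, and*

$$\left|\frac{f(\alpha,s)}{s+a_0}-\sum_{j=1}^J\frac{b^{(j)}(\alpha)}{s+a^{(j)}(\alpha)}\right|\le Cq^r,\qquad(\alpha,s)\in K. \tag{3.10}$$

*Proof.* Choose $c>0$ and $q_0<1$ with $E\subset\{|s-c|\le q_0c\}$. Put $q_1=(1+q_0)/2$ and $q=\max\{q_1,e^{-1/2}\}^{1/2}$. Take $\eta_0\le1/8$ so small that $q_0\cosh2\eta_0\le q_1$ and $e^{3\eta_0}\le1/q$. Now fix $0<\eta<\eta_0$.

*Step 1: choice of $U$.* Let $a_1\in E$ be a constant different from $a_0$, and set $\delta=(\cosh\eta-1)|a_1-a_0|/4$. By compactness, there are $a_2,\dots,a_N\in\mathcal S$ such that every $a\in\mathcal S$ is within $\delta$ of one of them, uniformly on $D_\eta$. Define

$$a[t]=\sum_{i=0}^Nt_ia_i,\qquad G=\{(z,s)\in D_\eta\times\widehat{\mathbb C}:\ s\ne-a[t](z)\text{ for all }t\in Q_\eta\}.$$

Suppose that $z\in D_\eta$ and $|s+a(z)|<\delta$ for some $a\in\mathcal S$. Then $-s=a_i(z)+\zeta$ for some $i\ge2$ and $|\zeta|<2\delta$. The identity

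$$a_i+\zeta=a_i+\frac{\zeta}{a_1-a_0}\,a_1-\frac{\zeta}{a_1-a_0}\,a_0$$

represents $a_i+\zeta$ as $a[t]$ with $t\in Q_\eta$, so $(z,s)\notin G$. Hence $G$ is contained in

$$\{(z,s)\in\overline{D_\eta}\times\widehat{\mathbb C}:\ |s+a(z)|\ge\delta\text{ for all }a\in\mathcal S\},$$

a compact subset of $\Omega$. Let $U$ be a test domain containing $G$.

For $(\alpha,s)\in K$ and $t\in Q_{2\eta}$, we have $|a[t](\alpha)-c|\le q_0c\cosh2\eta\le q_1c$. Therefore

$$|s+a[t](\alpha)-2c|\le2q_1c. \tag{3.11}$$

In particular, $K\subset G$.

*Step 2: representation by functionals.* Let $e(z)=(a_i(z)-a_0)_{i=1}^N$. The first component of this vector is a nonzero constant, and

$$1+\frac{e(z)^Tt}{s+a_0}=\frac{s+a[t](z)}{s+a_0}.$$

It follows that $(z,s)\mapsto\big(z,e(z)/(s+a_0)\big)$ maps $G$ biholomorphically onto the closed submanifold

$$\{(z,\xi)\in D_\eta\times Q_\eta^*:\ \xi_i=\xi_1e_i(z)/e_1,\ \ i=2,\dots,N\}.$$

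The open set $Q_\eta^*$ is pseudoconvex, since its complement is a union of complex hyperplanes. By (F3), the restriction map $\mathcal O(D_\eta\times Q_\eta^*)\to\mathcal O(G)$ is surjective. As both spaces are Fréchet spaces, it is open.

For $\Phi\in\mathcal O(D_\eta\times Q_\eta^*)$, let $u_z$ be the functional with Fantappiè transform $\Phi(z,\cdot)$. Let $\|u_z\|$ denote its norm on the bounded holomorphic functions in the interior of $Q_{2\eta}$. By (F4), $u_z(\phi)$ is holomorphic in $z$ for each fixed $\phi$, and

$$\Phi\mapsto\sup_{z\in D_{2\eta}}\|u_z\|$$

is a continuous seminorm. The restriction map sends the open unit ball of this seminorm onto a neighborhood of zero in $\mathcal O(G)$. That neighborhood absorbs the bounded set $\{f:\|f\|_G\le1\}$. Thus our function $f$ has an extension $\Phi$ for which

$$\sup_{z\in D_{2\eta}}\|u_z\|\le C,\qquad \frac{f(\alpha,s)}{s+a_0}=u_\alpha\Big(t\mapsto\frac1{s+a[t](\alpha)}\Big)\quad\text{on }K, \tag{3.12}$$

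with $C$ independent of $f$.

*Step 3: quadrature on the real simplex.* Let $t^{(1)},\dots,t^{(J)}\in Q_0$ be Fekete points for degree $r$, that is, points maximizing the modulus of the Vandermonde determinant. Here $J=\binom{N+r}{N}\le Ce^{\eta r}$. The associated Lagrange polynomials $L_j$ are bounded by $1$ on $Q_0$. By Lemma 3.2, they are bounded by $e^{2\eta r}$ on $Q_{2\eta}$. Set

$$a^{(j)}=a[t^{(j)}],\qquad\tilde b^{(j)}(z)=u_z(L_j).$$

Convexity gives $a^{(j)}\in\mathcal S$, and $\tilde b^{(j)}$ is holomorphic and bounded by $Ce^{2\eta r}$ on $D_{2\eta}$.

The functional

$$\phi\mapsto u_\alpha(\phi)-\sum_j\tilde b^{(j)}(\alpha)\phi(t^{(j)})$$

annihilates polynomials of degree at most $r$ and has norm at most $Ce^{3\eta r}$. By (3.11) and the geometric series, $1/(s+a[t](\alpha))$ is within $Cq_1^r$ of such a polynomial on $Q_{2\eta}$. In view of (3.12), the left-hand side of (3.10) with $\tilde b^{(j)}$ in place of $b^{(j)}$ is at most $Ce^{3\eta r}q_1^r\le Cq^r$.

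*Step 4: polynomial numerators.* The Chebyshev coefficients of $\tilde b^{(j)}$ are bounded by $Ce^{2\eta r-(1-2\eta)\tau\nu}$. Let $b^{(j)}$ be the sum of the terms with $\tau\nu\le r$. Each of these is bounded by $Ce^{4\eta r}$ on $D$, and their number grows polynomially in $r$. Hence $\|b^{(j)}\|_D\le Ce^{5\eta r}$.

Since $\eta\le1/8$, the discarded terms sum to at most $Ce^{2\eta r-r/2}$ on $\mathcal I$. The denominators in (3.10) have modulus at least $2\mu$. The additional error is therefore at most $Ce^{3\eta r-r/2}\le Cq^r$. □

### 3.4. The exact rate.

**THEOREM 3.4.** *Let $S_k$ be the worst-case singular value (3.2) for the class (3.1), and let $\Omega$ be given by (3.7). Then*

$$\lim_{k\to\infty}\frac{-\log S_k}{\sqrt k}=\gamma=2\pi\sqrt{\frac2{\operatorname{Cap}(K,\Omega)}}.$$

*If $E$ is a real interval, the limit is the same when only diagonal matrices $A$ are admitted.*

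*Proof.* We write $k^{1/d}$ for $\sqrt k$, so that the argument can be reused in Section 4.

*Upper bound on $S_k$.* Take an admissible pair and a test domain $U$. For each unit vector $x$, the function $x^*A(\cdot)x$ belongs to $\mathcal S$. Hence $W(A(z))\subset\{a(z):a\in\mathcal S\}$. By (2.1) and compactness of $\overline U\times\mathcal S$, the function $g_y$ is holomorphic on $\Omega$ and satisfies $\|g_y\|_U\le C\|y\|_2$.

Suppose that $\sigma=m^{-1/2}\sigma_{k+1}(X^{(1)})>0$. For $y$ in the span of the first $k+1$ left singular vectors, (3.3) gives

$$(1+\sqrt2)\|g_y\|_K\ge\sigma\|y\|_2\ge C^{-1}\sigma\|g_y\|_U.$$

In particular, $y\mapsto g_y$ is injective on this span, and (F2) yields $\sigma\le Cd_k(U)$. Thus $S_k\le Cd_k(U)$. Applying (F1) and taking the supremum over $U$, we find

$$\liminf_{k\to\infty}\,(-k^{-1/d}\log S_k)\ge\gamma.$$

*Lower bound on $S_k$.* Fix $0<\eta<\eta_0$, and let $U$ be the test domain from Lemma 3.3. We first use the maximal volume principle [7].

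Let $v_k$ be the maximum of $|\det[f_i(x_l)]|$ over $k$ functions in the unit ball of $H^\infty(U)$ and $k$ points in $K$. It is attained by Montel's theorem. It is positive because the restrictions to $K$ span an infinite-dimensional space. For interpolation with a maximizing choice of functions and points, the error at any point is a quotient of determinants of orders $k+1$ and $k$. Hence $d_k(U)\le v_{k+1}/v_k$.

Now let $f_0,\dots,f_k$ and $(\alpha_0,s_0),\dots,(\alpha_k,s_k)$ attain $v_{k+1}$. By Cramer's rule, the entries of $[f_i(\alpha_l,s_l)]^{-1}$ are bounded by $v_k/v_{k+1}\le1/d_k(U)$. Consequently

$$F=\Big[\frac{f_i(\alpha_l,s_l)}{s_l+a_0}\Big]_{i,l=0}^k\quad\text{satisfies}\quad\sigma_{k+1}(F)\ge\frac{d_k(U)}{C(k+1)}\ge e^{-(\gamma+o(1))k^{1/d}}. \tag{3.13}$$

Apply Lemma 3.3 to each $f_i$, with

$$r=\big\lceil(\gamma+1)k^{1/d}/\log(1/q)\big\rceil .$$

This gives functions $a_i^{(j)},b_i^{(j)}$ and a matrix

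$$\widetilde F=\Big[\sum_{j=1}^J\frac{b_i^{(j)}(\alpha_l)}{s_l+a_i^{(j)}(\alpha_l)}\Big]_{i,l=0}^k,\qquad\|F-\widetilde F\|_2\le C(k+1)e^{-(\gamma+1)k^{1/d}}.$$

For large $k$, it follows that $\sigma_{k+1}(\widetilde F)\ge\frac12\sigma_{k+1}(F)$.

We next realize $\widetilde F$ by a Lyapunov equation. Let $\widehat A$ be the diagonal matrix with entries $a_i^{(j)}$, indexed by the pairs $(i,j)$, followed by the constants $\bar s_l$, indexed by $l$. Let $\widehat B$ have the corresponding entries $b_i^{(j)}/\Theta$ and $1/\Theta$. By Lemma 3.3, we can achieve $\|\widehat B(z)\|_2\le1$ on $D$ with a positive $\Theta$ satisfying

$$\Theta^2\le C(k+1)e^{11\eta r}.$$

For $\alpha\in\mathcal I$, the solution of $\widehat A\widehat X+\widehat X\widehat A^*=\widehat B\widehat B^*$ has the entries

$$\widehat X(\alpha)_{(i,j),\,l}=\Theta^{-2}\frac{b_i^{(j)}(\alpha)}{a_i^{(j)}(\alpha)+s_l}.$$

Use the distinct points among $\alpha_0,\dots,\alpha_k$ as samples, so that $m\le k+1$. For each $l$, select column $l$ of $\widehat X(\alpha_l)$. Then, for each $i$, add up the rows $(i,1),\dots,(i,J)$. These two operations have norms $1$ and $\sqrt J$, and they turn $\widehat X^{(1)}$ into $\Theta^{-2}\widetilde F$. Therefore

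$$\sigma_{k+1}(\widehat X^{(1)})\ge\frac{\sigma_{k+1}(\widetilde F)}{\Theta^2\sqrt J}\ge\frac{e^{-12\eta r}}{C(k+1)}\,\sigma_{k+1}(F). \tag{3.14}$$

To obtain real data, set

$$V=\frac1{\sqrt2}\begin{bmatrix}I&I\\-\mathrm iI&\mathrm iI\end{bmatrix},\qquad A=V\begin{bmatrix}\widehat A&0\\0&\widehat A^\#\end{bmatrix}V^*,\qquad B=\frac1{\sqrt2}V\begin{bmatrix}\widehat B\\\widehat B^\#\end{bmatrix},$$

where $\#$ acts entrywise. Then $A$ and $B$ are real on $\mathcal I$. The matrix $V$ is unitary, and all diagonal entries of $\widehat A$ and $\widehat A^\#$ lie in $\mathcal S$, so the pair is admissible. If $E$ is a real interval, then $\widehat A^\#=\widehat A$ and $A$ is diagonal.

The leading block of $V^*X(\alpha)V$ is $\widehat X(\alpha)/2$. Thus

$$S_k\ge\frac{\sigma_{k+1}(\widehat X^{(1)})}{2\sqrt{k+1}} .$$

Together with (3.13) and (3.14), this gives

$$\limsup_{k\to\infty}\,(-k^{-1/d}\log S_k)\le\gamma+\frac{12\eta(\gamma+1)}{\log(1/q)}.$$

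Since $q$ does not depend on $\eta$, letting $\eta\to0$ proves the theorem. □

### 3.5. Best constants.

We now compare $\gamma$ with the two classical rates $\beta$ and $\tau$.

**THEOREM 3.5.** *The rate in Theorem 3.4 satisfies*

$$\frac43\le\frac{\gamma^2}{\beta\tau}\le2 .$$

*The quotient tends to $2$ as $\rho\to\infty$ with $E$ and $\mu$ fixed. For $E=[1,\kappa]$ and $\mu=1$, it tends to $4/3$ as $(\kappa,\rho)\to(\infty,1)$.*

*Proof.* The left inequality follows from Theorems 3.1 and 3.4. The right one was noted after (3.9).

*Wide ellipses.* Fix $0<\varepsilon<1$. The ellipse $D$ contains the disc $|z|<\sinh\tau$, and $D_\varepsilon$ lies in the disc $|z|<\cosh((1-\varepsilon)\tau)$. The ratio $x$ of the second radius to the first tends to zero as $\rho\to\infty$. By the Borel–Carathéodory inequality, every $a\in\mathcal S$ satisfies

$$\|a-a(0)\|_{D_\varepsilon}\le\frac{2x}{1-x}\operatorname{Re}a(0).$$

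Here $a(0)\in E$, and $\{h\le(1-\varepsilon)\beta\}$ has positive distance from $-E$. Hence $\Omega\supset D_\varepsilon\times\{h<(1-\varepsilon)\beta\}$ for large $\rho$. By (3.9), $\gamma^2\ge2(1-\varepsilon)^2\beta\tau$ for these $\rho$.

*Narrow ellipses.* Let $E=[1,\kappa]$, $\mu=1$, and $\kappa>3$. Denote by $\tilde\beta,\tilde h,\tilde\varphi,\tilde R_j$ the objects of Section 2.1 for the interval $[2,\kappa-1]$. We use the arcsine map of Kosloff and Tal-Ezer [10]:

$$\theta(z)=\arcsin\frac z{\cosh\tau},\qquad\ell=\theta(1),\qquad\tilde\tau=\frac{\pi\tau}{2\ell},\qquad v(z)=\frac{|\operatorname{Im}\theta(z)|}{\tau}.$$

For $z\in D$, the point $z/\cosh\tau$ lies in both the open unit disc and $D$. Therefore $\theta$ is holomorphic on $D$ and $0\le v<1$. Also, $\theta(\mathcal I)=[-\ell,\ell]$.

For every real $x$, consider

$$a(z)=1+\tilde\varphi\Big(x+\frac{\tilde\beta}{2\tau}\theta(z)\Big). \tag{3.15}$$

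This function maps $\mathcal I$ into $[3,\kappa]$. The argument of $\tilde\varphi$ has imaginary part of modulus $v\tilde\beta/2<\tilde\beta/2$, so $\operatorname{Re}a>1$ on $D$. Thus $a\in\mathcal S$.

Fix $z$ and let $x$ vary. The convex set $\{a(z)-1:a\in\mathcal S\}$ then contains the level set $\{\tilde h=v(z)\tilde\beta/2\}$, and hence all of $\{\tilde h\le v(z)\tilde\beta/2\}$. If $(z,s)\in\Omega$, the point $-(s+1)$ lies outside this set. The symmetry of $\tilde h$ gives

$$\tilde h(s+1)<\big(1-v(z)/2\big)\tilde\beta\qquad\text{on }\Omega. \tag{3.16}$$

Consequently the functions

$$f_{j\nu}(z,s)=\tilde R_j(s+1)\,e^{\mathrm i\pi\nu\theta(z)/\ell},\qquad j\ge0,\quad\nu\in\mathbb Z,$$

are holomorphic on $\Omega$. By (2.2) and (3.16),

$$\log|f_{j\nu}|\le(1-v/2)\tilde\beta j+2v\tilde\tau|\nu|\le\max\{\tilde\beta j,\ \tilde\beta j/2+2\tilde\tau|\nu|\}. \tag{3.17}$$

Let $k+1$ be the number of pairs $(j,\nu)$ for which this maximum is at most $L$. As in (3.6), $k\sim3L^2/(4\tilde\beta\tilde\tau)$.

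Define a probability measure on $K$ by taking $\theta(\alpha)$ uniform on $[-\ell,\ell]$ and, independently, $s=\tilde\varphi(x)-1$ with $x$ uniform on $[0,2\pi]$. For this measure the $f_{j\nu}$ are orthogonal, with squared norms at least $1/2$. If $f$ is a linear combination of the $k+1$ selected functions, its coefficients are thus bounded by $\sqrt2\|f\|_K$. By (3.17),

$$\|f\|_\Omega\le\sqrt2(k+1)e^L\|f\|_K .$$

Now (F2) gives $d_k(U)\ge e^{-L}/(\sqrt2(k+1))$ for every test domain $U$. Letting $L\to\infty$ and using (F1) and (3.8), we arrive at

$$\gamma^2\le\tfrac43\tilde\beta\tilde\tau .$$

Finally, $\tilde\beta/\beta\to1$ as $\kappa\to\infty$, by (2.3) and the scale invariance of $\beta$. Likewise $\tilde\tau/\tau=\pi/(2\ell)\to1$ as $\rho\to1$. □

In the setting of [11], these results take the following form.

**COROLLARY 3.6.** *Under the assumptions stated for (1.2), and with $\kappa>1$,*

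$$\sigma_{k+1}(X^{(1)})\le C(\rho,\kappa)\frac{\sqrt m\,C_B}{\mu_{\min}}\exp\left(-\frac{2\pi}{\sqrt3}\sqrt{\frac{\log\rho}{\log(4\kappa)}}\,\sqrt k\right).$$

*This statement becomes false if $2\pi/\sqrt3$ is replaced by a larger absolute constant, even when $\log(4\kappa)$ is weakened to $\log(8\kappa)$.*

*Proof.* The pair $(A/\mu_{\min},B/\sqrt{C_B})$ is admissible for $E=[1,\kappa]$ and $\mu=1$. The bound follows from Theorem 3.1 and the strict inequality in (2.3).

Suppose that the weakened bound holds with a constant $c>0$ in place of $2\pi/\sqrt3$. Take any pair that is admissible for $E=[1,\kappa]$, $\mu=1$, and the ellipse $\mathcal E_{\rho_0}$. Append the constant diagonal entries $1$ and $\kappa$ to $A$, and two zeros to $B$. The nonzero singular values of $X^{(1)}$ are unchanged. For each $1<\rho<\rho_0$, the new pair satisfies the assumptions of (1.2) with $\mu_{\min}=1$, $C_B\le1$, and the given $\kappa$.

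By Theorem 3.4, the rate of this class therefore obeys $\gamma^2\ge c^2\log\rho_0/\log(8\kappa)$. Letting $(\kappa,\rho_0)\to(\infty,1)$, we obtain $c^2\le4\pi^2/3$ from Theorem 3.5 and (2.3). □

As the tolerance tends to zero, the rank guaranteed by Corollary 3.6 is less than three quarters of the rank guaranteed by (1.2). Theorem 3.1 gives more when the spectra of $A(\alpha)$, $\alpha\in\mathcal I$, lie in a smaller interval than $[\mu_{\min},\kappa\mu_{\min}]$, because its exponent does not involve $\mu$.

## 4. Several parameters.

For $p\ge1$ and $\rho_1,\dots,\rho_p>1$, we now set

$$\mathcal I=[-1,1]^p,\qquad D=\prod_{i=1}^p\mathcal E_{\rho_i},\qquad D_\eta=\prod_{i=1}^p\mathcal E_{\rho_i^{1-\eta}},\qquad\tau_i=\log\rho_i,\qquad d=p+1 .$$

Admissible pairs and the objects $S_k$, $K$, $\mathcal S$, $\Omega$, $\gamma$ are defined by the same formulas as in Section 3.

**THEOREM 4.1.** *For the class (3.1) with $p$ parameters,*

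$$\lim_{k\to\infty}\frac{-\log S_k}{k^{1/(p+1)}}=\gamma=2\pi\left(\frac{(p+1)!}{\operatorname{Cap}(K,\Omega)}\right)^{1/(p+1)},$$

*and*

$$\frac1{2-2^{-p}}\le\frac{\gamma^{p+1}}{(p+1)!\,\beta\,\tau_1\cdots\tau_p}\le1. \tag{4.1}$$

*The quotient tends to $1$ when all $\rho_i\to\infty$ with $E$ and $\mu$ fixed. For $E=[1,\kappa]$ and $\mu=1$, it tends to $1/(2-2^{-p})$ when $\kappa\to\infty$ and all $\rho_i\to1$.*

*Proof.* For $\nu\in\mathbb N_0^p$, read $T_\nu(z)$ as $\prod_iT_{\nu_i}(z_i)$ and $\tau\nu$ as $\sum_i\tau_i\nu_i$. The Chebyshev coefficients of a holomorphic function bounded by $M$ on $D$ are then at most $2^pMe^{-\tau\nu}$, and $\|T_\nu\|_D\le e^{\tau\nu}$.

*The limit.* The arguments of Section 3.2 again show that $\mathcal S$ is compact and convex, that $\Omega$ is a pseudoconvex domain in $\mathbb C^d$, and that $K$ is not pluripolar. The product formula (3.9) becomes

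$$\gamma\big(D_\varepsilon\times\{h<(1-\varepsilon)\beta\}\big)^d=(1-\varepsilon)^d\,d!\,\beta\,\tau_1\cdots\tau_p. \tag{4.2}$$

With $\varepsilon=0$, this proves the right inequality in (4.1), and in particular $\gamma<\infty$.

The number of parameters enters the proof of Lemma 3.3 only in Step 4. That step needs polynomial growth of $\#\{\nu:\tau\nu\le r\}$ and convergence of $\sum_\nu e^{-\tau\nu/4}$, both of which remain true. The proof of Theorem 3.4, written for general $d$, now gives the limit.

*The left inequality in (4.1).* The estimates in the proof of Theorem 3.1 hold with multi-indices. They yield $S_k\le Ce^{-(1-2\varepsilon)L}$ for $k\ge\#\Lambda_L$. The count (3.6) is replaced by

$$\#\Lambda_L\sim\int_0^{L/\beta}\frac{(L-\beta x/2)^p}{p!\,\tau_1\cdots\tau_p}\,dx=\frac{(2-2^{-p})L^d}{d!\,\beta\,\tau_1\cdots\tau_p}. \tag{4.3}$$

Letting $L\to\infty$ and then $\varepsilon\to0$ gives the inequality.

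*Wide ellipses.* Put $x=\max_i\cosh((1-\varepsilon)\tau_i)/\sinh\tau_i$. For $z\in D_\varepsilon$ and $a\in\mathcal S$, apply the Borel–Carathéodory inequality to $\zeta\mapsto a(\zeta z/x)$ on the unit disc. As before, $\Omega$ contains $D_\varepsilon\times\{h<(1-\varepsilon)\beta\}$ once all $\rho_i$ are large. The claim follows from (4.2).

*Narrow ellipses.* Define $\theta_i,\ell_i,\tilde\tau_i$ for each coordinate as in the proof of Theorem 3.5, and let

$$v(z)=\max_i|\operatorname{Im}\theta_i(z_i)|/\tau_i .$$

Using (3.15) in a coordinate that attains this maximum proves (3.16). The functions

$$f_{j\nu}(z,s)=\tilde R_j(s+1)\prod_{i=1}^pe^{\mathrm i\pi\nu_i\theta_i(z_i)/\ell_i},\qquad j\ge0,\quad\nu\in\mathbb Z^p,$$

satisfy (3.17) with $\sum_i\tilde\tau_i|\nu_i|$ in place of $\tilde\tau|\nu|$. They are orthogonal for the corresponding product measure on $K$. In the count of selected indices, the $2^p$ choices of signs cancel the factors $2$ in (3.17). The count is therefore (4.3) with $\tilde\beta,\tilde\tau_i$ in place of $\beta,\tau_i$. By (F1) and (F2),

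$$\gamma^d\le\frac{d!\,\tilde\beta\,\tilde\tau_1\cdots\tilde\tau_p}{2-2^{-p}} .$$

Since $\tilde\beta/\beta\to1$ and $\tilde\tau_i/\tau_i\to1$, the last assertion follows. □

**REMARK 4.2.** *The rate is unchanged if the samples must form a tensor grid, as in the hierarchical Tucker approach of [11, Section 4]. The at most $k+1$ samples used in the lower bound lie in a grid of at most $(k+1)^p$ points, and additional columns cannot decrease $\sigma_{k+1}$.*

**REMARK 4.3.** *Suppose that $B$ has a fixed number $n_B$ of columns, with $\|B(z)\|_2\le1$, and let $S_k'$ be the corresponding supremum. Splitting the right-hand side by columns gives $S'_{n_Bk}\le n_BS_k$. A direct sum of $n_B$ copies of one equation gives $S'_{n_Bk}\ge S_k$. The exact rate is therefore $\gamma\,n_B^{-1/(p+1)}$.*

## 5. Conclusions and future work.

Under the numerical range assumptions (3.1), we have determined the worst-case decay rate of the mode-1 singular values for Lyapunov equations with analytic parameter dependence. The rate is given by a capacity. For one parameter, the explicit rate $\sqrt{4\beta\tau/3}$ is always within a factor $\sqrt{3/2}$ of it, and its constant is best possible. The examples attaining the worst-case rate have normal coefficient matrices, so nonnormality costs nothing in the rate once the sets containing the numerical range are prescribed.

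Several questions remain. We have no closed form for $\operatorname{Cap}(K,\Omega)$, and we have not determined the factors of lower order in $S_k$. Our upper bounds also apply to an affine $A$ with a constant $B$, as in the experiments of [11], but that smaller class may have a faster rate.
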